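\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Sg}{\mathbf{\Sigma}}

\begin{document}

\title{On the Extremality of the Airy Process for\\ Complex Wishart Eigenvalue Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the numbers of eigenvalues that different random matrices have above a threshold, with the thresholds chosen so that the mean counts agree. For central complex Wishart matrices of any size, we prove that the count is largest in the convex order when the covariance is white, that dividing the white eigenvalues by their trace makes it smaller, and that the white count increases with both dimensions to the count of the Airy process. The statements on white matrices hold for every Dyson index $\beta>0$. The one on the trace requires $\beta(N-K+1)\geq2$ for $K\times N$ data with $2\leq K\leq N$, which includes all complex and all non-square real matrices. Two dimension-free bounds follow. First, under this condition, the null tail probability of the scaled largest eigenvalue lies between the mean count and a universal function of it, and both bounds are sharp. Second, for complex data with arbitrary covariance, the eigenvalue counting function stays within $\pi^{-1}\log\min(K,N)+r$ of its mean at all thresholds, except with probability $C\e^{-2\pi r}$, where $C$ is an absolute constant.
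\end{abstract}

\section{Introduction}\label{sec:intro}

Many tests for a signal in noise reject when an eigenvalue of a sample covariance matrix crosses a threshold. If the noise power is unknown, the usual statistic is the Scaled Largest Eigenvalue (SLE), that is, the largest eigenvalue divided by the average one. It is used to test for interaction in two-way layouts~\cite{JG} and to detect a single source with a sensor array~\cite{Bianchi}. Wei, Tirkkonen, Dharmawansa and McKay~\cite{Wei} wrote its null distribution for complex data as a finite sum of polynomials, with closed-form coefficients for up to four sensors. Their motive was that Tracy--Widom approximations carry no guarantee at a given matrix size. We show that the large-matrix limit does control every finite size, once matrices are compared at thresholds that give the same expected number of crossings. Our model is Hoeffding's theorem~\cite{Hoeffding}: among sums of $n$ independent Bernoulli variables with a given mean, the binomial is largest in the convex order, and it increases with $n$ to the Poisson law. We prove the corresponding statements for the strongly dependent eigenvalues of complex Wishart matrices. White covariance takes the place of equal success probabilities, and the Airy process takes the place of the Poisson law. The trace-scaled white spectrum obeys the same bound.

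Section~\ref{sec:def} fixes the notation, reviews earlier work and states the results. Section~\ref{sec:main} proves the comparison theorems. Section~\ref{sec:num} derives the explicit bounds and evaluates their constants, and Section~\ref{sec:conc} records what remains open.

\section{Definitions, Prior Results and Contributions}\label{sec:def}

Let $\mathbf{X}$ be a $K\times N$ matrix of independent standard complex Gaussian entries, and put $m=\min(K,N)$. For a positive definite $K\times K$ matrix $\Sg$, denote the nonzero eigenvalues of $\mathbf{R}=\Sg^{1/2}\mathbf{X}\mathbf{X}^{\dag}\Sg^{1/2}$ by $\lambda_1>\dots>\lambda_m$. We write $|\lambda|$ for the sum of the coordinates of a vector $\lambda$. In the white case $\Sg=\mathbf{I}$, the eigenvalue density is the case $\beta=2$ of
\begin{equation}\label{eq:white}
p_{K,N}(\lambda)=\frac{\omega(\lambda)\e^{-|\lambda|}}{Z_{K,N}},\qquad
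\omega(\lambda)=\prod_{i=1}^m\lambda_i^{\theta(|N-K|+1)-1}\prod_{i<j}(\lambda_i-\lambda_j)^{\beta},\qquad \theta=\frac\beta2,
\end{equation}
where $\omega=0$ outside the chamber $\lambda_1>\dots>\lambda_m>0$ and~\cite{Forrester}
\begin{equation}\label{eq:Z}
Z_{K,N}=\prod_{j=1}^{m}\frac{\Gamma(\theta(K-j+1))\,\Gamma(\theta(N-j+1))}{\Gamma(\theta)}.
\end{equation}
We call (\ref{eq:white}) the white ensemble for every $\beta>0$. Real Gaussian data correspond to $\beta=1$, and $p_{K,N}=p_{N,K}$. For $2\leq K\leq N$, the scaled eigenvalues of the white ensemble are $\lambda_i/T$ with $T=|\lambda|/K$, and the SLE is $X=\lambda_1/T$. Since $\omega$ is homogeneous of degree $\theta KN-m$, the trace $|\lambda|$ is a gamma variable of shape $\theta KN$, independent of the scaled eigenvalues.

For a random set of points, let $\cN(x)$ be the number of points above $x$. We denote this count by $\cC_{\Sg}$ for the eigenvalues of $\mathbf{R}$, by $\cW_{K,N}$ for the white ensemble, by $\cS_{K,N}$ for the scaled white ensemble, and by $\cA_\beta$ for the Airy$_\beta$ process. The last is the soft-edge limit of (\ref{eq:white}), and its top point has the Tracy--Widom distribution function $F_\beta$~\cite{RRV}. In each case $E\cN(x)$ is continuous in $x$, and we write
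\[
\cN[\nu]=\cN(x)\quad\text{for a threshold $x$ with }E\cN(x)=\nu .
\]
This is defined for $0<\nu<m$, and for all $\nu>0$ in the Airy case (see Section~\ref{sec:airy}).

The convex order $A\preceq B$ means that $E\phi(A)\leq E\phi(B)$ for every convex $\phi$. A convex function on $\{0,1,\dots\}$ is an affine function plus a nonnegative combination of the functions $(n-k)_+=n-\min(n,k)$. Hence, for counts with equal means,
\begin{equation}\label{eq:cx}
A\preceq B\quad\Longleftrightarrow\quad E\min(A,k)\geq E\min(B,k)\ \text{ for all integers }k\geq1 .
\end{equation}

Exact formulas for the law of $X$ rest on its independence from $T$~\cite{Davis,Wei}, and their coefficients can be generated recursively~\cite{FK}. Asymptotic approximations are given in~\cite{Bianchi,Nadler}. A simpler approximation comes from the tube or Euler characteristic method~\cite{KT}, which for complex matrices replaces the tail probability by the mean count $\nu$. Kuriki~\cite{Kuriki} computed the edge limit of this approximation for unscaled eigenvalues and showed that it is accurate in the upper Tracy--Widom tail.

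As for the counts themselves, the complex white count is a sum of independent Bernoulli variables~\cite{HKPV}. It is therefore dominated by a Poisson variable, which has variance $\nu$, whereas the Airy count has variance of order $\log\nu$. The preprint~\cite{Indep} relates individual eigenvalues of $\beta$-ensembles to independent variables, and~\cite{Bas} contains stochastic comparisons between different values of $\beta$; we use neither. For general $\Sg$, local laws bound the fluctuations of the count by $K^{\varepsilon}$, assuming comparable dimensions and regularity conditions on the spectrum of $\Sg$~\cite{KY}. For the Gaussian Unitary Ensemble (GUE) of size $K$, the maximal fluctuation is $(\pi^{-1}+o(1))\log K$~\cite{CFLW}.

Our main results are three comparisons. They hold at every threshold, in the bulk as well as at the edge.

\begin{theorem}[Covariance]\label{th:cov}
Let $\beta=2$. For all $K,N$, every positive definite $\Sg$, every $t\geq0$ and $0<\nu<m$,
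\[
\cC_{\Sg}[\nu]\preceq\cC_{\Sg+t\mathbf{I}}[\nu]\preceq\cW_{K,N}[\nu].
\]
\end{theorem}

\begin{theorem}[Trace]\label{th:trace}
Let $2\leq K\leq N$ and $\beta(N-K+1)\geq2$. For $0<\nu<K$,
\[
\cS_{K,N}[\nu]\preceq\cW_{K,N}[\nu].
\]
\end{theorem}

\begin{theorem}[Dimension]\label{th:dim}
Let $\beta>0$, $K\leq K'$, $N\leq N'$ and $0<\nu<\min(K,N)$. Then
\[
\cW_{K,N}[\nu]\preceq\cW_{K',N'}[\nu]\preceq\cA_\beta[\nu].
\]
As $\min(K,N)\to\infty$, $\cW_{K,N}[\nu]$ converges in law to $\cA_\beta[\nu]$. So does $\cS_{K,N}[\nu]$, along dimensions allowed in Theorem~\ref{th:trace}.
\end{theorem}

Thus the Airy count is the least common upper bound for all these counts. To state what this gives for the SLE, put $\nu_\beta(s)=E\cA_\beta(s)$ and define $\Psi_\beta$ by $\Psi_\beta(\nu_\beta(s))=1-F_\beta(s)$.

\begin{corollary}\label{cor:sle}
Let $2\leq K\leq N$, $\beta(N-K+1)\geq2$, $1<y<K$ and $\nu=E\cS_{K,N}(y)$. Then
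\begin{equation}\label{eq:sle}
\Psi_\beta(\nu)\leq P(X>y)\leq\nu ,
\end{equation}
and $\Psi_\beta(\nu)/\nu$ is nonincreasing. For each $\nu<1$, neither bound can be improved uniformly in $K$ and $N$.
\end{corollary}

For complex data, $\nu$ is the first of the $K$ blocks in the formula of~\cite{Wei}, and (\ref{eq:nu}) gives it in closed form for all $K$ and $N$.

\begin{corollary}\label{cor:rigid}
Let $\beta=2$, and let $\cN$ be $\cS_{K,N}$ or $\cC_{\Sg}$, with arbitrary dimensions and arbitrary positive definite $\Sg$. With an absolute constant $C$, for all $x$ and all $r\geq0$,
\begin{gather}
\operatorname{Var}\cN(x)\leq\frac{1}{2\pi^2}\log\big(1+E\cN(x)\big)+C,\label{eq:var}\\
P\Big(\sup_x\big|\cN(x)-E\cN(x)\big|>\frac1\pi\log m+r\Big)\leq C\e^{-2\pi r}.\label{eq:sup}
\end{gather}
\end{corollary}

\section{The Comparison Theorems}\label{sec:main}

\subsection{Conditioning on One Eigenvalue}

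A function $p\geq0$ on $\mathbb{R}^n$ is MTP$_2$ if $p(z)p(z')\leq p(z\wedge z')p(z\vee z')$, with coordinatewise minimum and maximum. We use three standard facts~\cite{KR}. Marginals of MTP$_2$ functions are MTP$_2$. Under an MTP$_2$ density, coordinatewise increasing functions are nonnegatively correlated (the FKG inequality). Under such a density, the conditional law of some coordinates is stochastically increasing in the values of the others.

Suppose that $p$ is smooth and positive on the chamber, zero outside, and $\partial_i\partial_j\log p\geq0$ for $i\neq j$. Then $p$ is MTP$_2$. Indeed, if $z,z'$ lie in the chamber, so does the parallelogram $z\wedge z'+s(z-z')_++t(z'-z)_+$, $0\leq s,t\leq1$, and on it $\partial_s\partial_t\log p\geq0$. In particular $p_{K,N}$ is MTP$_2$, as is well known (see~\cite{BKM}).

Let $\lambda^{(k)}$ be the vector $\lambda$ with its $k$th coordinate deleted.

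\begin{lemma}\label{lem:pin}
For a density $p$ of this kind and $x>0$, the conditional law of $\lambda^{(k)}$ given $\lambda_k=x$ is stochastically increasing in $k$.
\end{lemma}

\begin{proof}
Let $0<t<x<s$. Compare $\lambda^{(k)}$ given $(\lambda_k,\lambda_{k+1})=(x,t)$ with $\lambda^{(k+1)}$ given $(\lambda_k,\lambda_{k+1})=(s,x)$. Their $k$th coordinates are $t$ and $s$. The other coordinates are stochastically larger in the second case, because $(x,t)\leq(s,x)$. Now average over $t$ and over $s$.
\end{proof}

\subsection{Arbitrary Covariance}

In this subsection $\beta=2$. For $\lambda\in\mathbb{R}^K$ and a Haar unitary matrix $\mathbf{U}$, let
\[
I(\lambda)=E\exp\big(-\tr\,\Sg^{-1}\mathbf{U}\operatorname{diag}(\lambda)\mathbf{U}^\dag\big).
\]
This function is smooth, positive and symmetric. The density of $\Sg^{1/2}\mathbf{X}$ relative to that of $\mathbf{X}$ is proportional to $\exp(-\tr(\Sg^{-1}-\mathbf{I})\mathbf{R})$, and a white matrix has Haar eigenvectors independent of its eigenvalues. Therefore the eigenvalue density $p$ and the unit eigenvectors $\mathbf{u}_k$ of $\mathbf{R}$ satisfy
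\begin{equation}\label{eq:corr}
p(\lambda)\propto\omega(\lambda)I(\lambda),\qquad
E\big[\mathbf{u}_k^\dag\Sg^{-1}\mathbf{u}_k\,\big|\,\lambda\big]=-\partial_k\log I(\lambda),
\end{equation}
where the argument of $I$ is padded with $K-m$ zeros.

\begin{lemma}\label{lem:hciz}
For $i\neq j$ and $\lambda\in\mathbb{R}^K$, we have $-(\lambda_i-\lambda_j)^{-2}\leq\partial_i\partial_j\log I(\lambda)\leq0$.
\end{lemma}

\begin{proof}
Let $\mathbf{A}$ be Hermitian, with Haar eigenvectors and fixed eigenvalues $\alpha_1>\dots>\alpha_K$. Let $\mu^j$ be the spectrum of its leading $j\times j$ block, so that $\mu^K=\alpha$ and $A_{jj}=|\mu^j|-|\mu^{j-1}|$, with $|\mu^0|=0$. The array $(\mu^1,\dots,\mu^{K-1})$ is uniform on the polytope of interlacing arrays, whose volume is a constant times $\Delta(\alpha)=\prod_{i<j}(\alpha_i-\alpha_j)$~\cite{Bary}. Hence, for $b\in\mathbb{R}^K$,
\begin{equation}\label{eq:gt}
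\Delta(\alpha)\,E\,\e^{-\sum_jb_jA_{jj}}=c_K\int \e^{-\sum_jb_j(|\mu^j|-|\mu^{j-1}|)}\,\mathbf{1}\{\text{interlacing}\}\dd\mu^1\cdots\mathrm{d}\mu^{K-1}.
\end{equation}
The exponent is linear, and interlacing is preserved by $\wedge$ and $\vee$. So the integrand is MTP$_2$ in $(\mu^1,\dots,\mu^K)$.

Let $\eta$ be the spectrum of $\Sg^{-1}$. By continuity we may assume that $\eta$ and $\lambda$ each have distinct entries. Taking $\alpha=\lambda$ and $b=\eta$ shows that $\Delta(\lambda)I(\lambda)$ is MTP$_2$ on ordered vectors, which is the lower bound. Taking $\alpha=\eta$ and $b=\lambda$ gives
\[
\partial_1\partial_K\log I=\operatorname{Cov}(A_{11},A_{KK})=-\operatorname{Cov}(|\mu^1|,|\mu^{K-1}|),
\]
with covariances taken under the normalized integrand of (\ref{eq:gt}). This is nonpositive by the FKG inequality. Here $\lambda$ need not be ordered, so the symmetry of $I$ gives the upper bound for all pairs $i\neq j$.
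\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
Put $\Sg_t=\Sg+t\mathbf{I}$ and $\mathbf{R}_t=\Sg_t^{1/2}\mathbf{X}\mathbf{X}^\dag\Sg_t^{1/2}$. Let $Q_k(t,x)=P(\lambda_k(t)>x)$ and $f_k=-\partial_xQ_k>0$. The substitution $\lambda=x\mu$ in (\ref{eq:corr}) shows that $Q_k$ is smooth for $x>0$.

We have $\dot{\mathbf{R}}_t=\frac12(\Sg_t^{-1}\mathbf{R}_t+\mathbf{R}_t\Sg_t^{-1})$, so $\dot\lambda_k=\lambda_k\mathbf{u}_k^\dag\Sg_t^{-1}\mathbf{u}_k$ almost surely. The quadratic form is bounded, so we may differentiate $E\psi(\lambda_k(t))$ under the expectation for smooth $\psi$ of compact support. This gives
\[
\partial_tQ_k=xf_kw_k,\qquad w_k=E\big[\mathbf{u}_k^\dag\Sg_t^{-1}\mathbf{u}_k\,\big|\,\lambda_k=x\big].
\]
Define $I$ with $\Sg_t$ in place of $\Sg$, and put $g(x,z)=-\partial_x\log I(x,z)$ for $z\in\mathbb{R}^{m-1}$. By (\ref{eq:corr}) and the symmetry of $I$,
\[
w_k=E\big[g(x,\lambda^{(k)})\,\big|\,\lambda_k=x\big],
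\]
with the same function $g$ for all $k$. The upper bound in Lemma~\ref{lem:hciz} makes $g$ nondecreasing in $z$. The lower bound gives $\partial_i\partial_j\log p\geq0$, so Lemma~\ref{lem:pin} applies. We conclude that
\begin{equation}\label{eq:w}
w_1\leq w_2\leq\dots\leq w_m .
\end{equation}

Let $x(t)$ solve $\sum_jQ_j(t,x(t))=\nu$. By the implicit function theorem, $\dot x=x\bar w$ with $\bar w=\sum_jf_jw_j/\sum_jf_j$. For $k\leq m$, (\ref{eq:w}) then yields
\[
\frac{\mathrm{d}}{\mathrm{d}t}E\min(\cC_{\Sg_t}[\nu],k)=\frac{\mathrm{d}}{\mathrm{d}t}\sum_{j\leq k}Q_j(t,x(t))=x\sum_{j\leq k}f_j(w_j-\bar w)\leq0 .
\]
By (\ref{eq:cx}), $\cC_{\Sg_t}[\nu]$ increases in the convex order. As $t\to\infty$, $\mathbf{R}_t/t\to\mathbf{X}\mathbf{X}^\dag$. The white tail functions are continuous and strictly decreasing, so $Q_k(t,tx)$ converges to them uniformly, and $x(t)/t$ converges to the white threshold. Hence $\cC_{\Sg_t}[\nu]\to\cW_{K,N}[\nu]$ in law, which proves the second inequality.
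\end{proof}

\subsection{Random Thresholds}

Theorems~\ref{th:trace} and~\ref{th:dim} will be proved by writing one count as another count taken at a random threshold. Say that random points $\xi_1>\dots>\xi_m>0$ with marginal densities $f_k$ are \emph{likelihood ordered} if
\begin{equation}\label{eq:lr}
f_k(x)f_l(x')\leq f_k(x')f_l(x)\qquad\text{for }k<l,\ x<x'.
\end{equation}
This is the usual likelihood ratio order. It is transitive, so it suffices to check $l=k+1$.

\begin{lemma}\label{lem:mix}
Let $\cN$ count $m$ likelihood ordered points, and let $Y\geq0$ be independent of them. Let $M$ be a count with mean $\nu\in(0,m)$ such that $\min(M,m)$ has the law of $\cN(Y)$. Then $\cN[\nu]\preceq M$.
\end{lemma}

\begin{proof}
For $k\leq m$, define the nondecreasing function $G_k$ on $[0,m]$ by $G_k(E\cN(x))=E\min(\cN(x),k)$, that is,
\[
G_k\Big(\int_x^\infty\sum_{j\leq m}f_j\Big)=\int_x^\infty\sum_{j\leq k}f_j .
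\]
By (\ref{eq:lr}), the ratio $\sum_{j\leq k}f_j/\sum_{j\leq m}f_j$ is nondecreasing in $x$ where it is defined. Since $E\cN(x)$ is nonincreasing in $x$, the function $G_k$ is concave. Jensen's inequality and $E\cN(Y)\leq\nu$ give
\[
E\min(M,k)=E\,G_k\big(E[\cN(Y)\mid Y]\big)\leq G_k(E\cN(Y))\leq G_k(\nu).
\]
For $k>m$ we have $E\min(M,k)\leq\nu=E\min(\cN[\nu],k)$. Now apply (\ref{eq:cx}).
\end{proof}

\begin{lemma}\label{lem:whitelr}
The white ensemble is likelihood ordered for every $\beta>0$.
\end{lemma}

\begin{proof}
By homogeneity, $f_k(x)=Z_{K,N}^{-1}x^{\theta KN-1}\int_{\mu_k=1}\omega(\mu)\e^{-x|\mu|}\dd\mu^{(k)}$. Hence
\[
x(\log f_k)'(x)=\theta KN-1-x-E\big[\,|\lambda^{(k)}|\,\big|\,\lambda_k=x\big],
\]
which is nonincreasing in $k$ by Lemma~\ref{lem:pin}.
\end{proof}

\subsection{Scaling by the Trace}

Lemma~\ref{lem:pin} is not available at fixed trace. We replace it by a version of Efron's monotonicity theorem~\cite{Efron} for interacting variables. The proof couples two Langevin diffusions, as is done for gradient interface models~\cite{FS}.

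\begin{lemma}\label{lem:efron}
Let $\rho(z)=\prod_j\rho_j(z_j)\prod_{i<j}\rho_0(z_i-z_j)$ on $\mathbb{R}^n$, where $\rho_0,\dots,\rho_n$ are log-concave. The normalized restriction of $\rho$ to the hyperplane $\sum_jz_j=r$ is stochastically increasing in $r$, over those $r$ for which the restriction has finite positive mass.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial, so let $n\geq2$. Write $\rho_j=\e^{-V_j}$. We may take $V_j$ lower semicontinuous, since this changes $\rho$ only on a null subset of each hyperplane. Replace each $V_j$ by its Moreau envelope with parameter $\varepsilon$. This envelope is convex, has a Lipschitz derivative, and increases to $V_j$ as $\varepsilon\downarrow0$. Also add $\delta z_j^2$ to it for $j\geq1$. As $\varepsilon\downarrow0$ and then $\delta\downarrow0$, the restricted laws converge in total variation, by dominated and monotone convergence. So we may assume that all $V_j'$ are Lipschitz and that $U=-\log\rho$ is strongly convex.

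Let $\mathbf{P}$ be the orthogonal projection onto $\sum_jz_j=0$. The diffusion $\mathrm{d}Z=-\mathbf{P}\nabla U(Z)\dd t+\sqrt2\,\mathbf{P}\dd B$ stays in its initial hyperplane and converges in law to the normalized restriction of $\rho$. For $r<r'$, start two copies $Z,Z'$ at the constant vectors with sums $r,r'$, and drive them by the same Brownian motion. Their difference $D=Z'-Z$ solves
\[
\dot D_i=\sum_{j\neq i}c_{ij}(D_j-D_i)-b_iD_i+\frac1n\sum_jb_jD_j ,
\]
where $b_j(t)\geq0$ and $c_{ij}(t)=c_{ji}(t)\geq0$ are bounded difference quotients of $V_j'$ and $V_0'$. All off-diagonal coefficients of this linear system are nonnegative, so $D\geq0$ at all times. Let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
We have $\cW_{K,N}(x)=\cS_{K,N}(x/T)$, with $T$ independent of the scaled eigenvalues. This is the factorization used in~\cite{Wei}, applied to the whole spectrum. By Lemma~\ref{lem:mix}, it remains to show that the scaled eigenvalues are likelihood ordered. For $K=2$ they lie on opposite sides of $1$, and (\ref{eq:lr}) is trivial. Let $K\geq3$.

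By homogeneity, $|\lambda|/\lambda_k$ has density $Z_{K,N}^{-1}\Gamma(\theta KN)u^{-\theta KN}g_k(u)$, where $g_k(u)$ is the integral of $\omega$ over $\{\mu_k=1,\ |\mu|=u\}$. We must therefore prove that
\begin{equation}\label{eq:g}
g_{k+1}(u)g_k(u')\leq g_{k+1}(u')g_k(u)\qquad\text{for }u<u'.
\end{equation}
Let $\Omega_{s,t}(r)$ be the integral of $\omega$ with $(\mu_k,\mu_{k+1})=(s,t)$ fixed and the other coordinates $z_1>\dots>z_{K-2}$ summing to $r$. Then
\[
g_k(u)=\int_0^1\Omega_{1,t}(u-1-t)\dd t,\qquad g_{k+1}(u)=\int_1^\infty\Omega_{s,1}(u-1-s)\dd s .
\]
Thus (\ref{eq:g}) follows by integration if, for fixed $0<t<1<s$,
\begin{equation}\label{eq:Omega}
\Omega_{s,1}(u-1-s)\,\Omega_{1,t}(u'-1-t)\leq\Omega_{s,1}(u'-1-s)\,\Omega_{1,t}(u-1-t).
\end{equation}

Put $a=\theta(N-K+1)$, and define $\rho$ as in Lemma~\ref{lem:efron} with $\rho_0(z)=z_+^\beta$ and
\[
\rho_j(z)=\begin{cases}z^{a-1}(z-1)^\beta(z-t)^\beta\,\mathbf{1}\{z>1\},&1\leq j<k,\\ z^{a-1}(1-z)^\beta(s-z)^\beta\,\mathbf{1}\{0<z<1\},&k\leq j\leq K-2.\end{cases}
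\]
These functions are log-concave because $a\geq1$. Let $\Pi(r)$ be the mass of $\rho$ on $\sum_jz_j=r$, and let $E_r$ be the corresponding expectation. Up to positive factors that depend only on $s$ and $t$,
\[
\Omega_{s,1}(r)=\Pi(r)E_r\psi_+,\qquad\Omega_{1,t}(r)=\Pi(r)E_r\psi_-,
\]
where
\[
\psi_+=\prod_{j<k}\Big(\frac{z_j-s}{z_j-t}\Big)^\beta\mathbf{1}\{z_j>s\},\qquad
\psi_-=\prod_{j\geq k}\Big(\frac{t-z_j}{s-z_j}\Big)^\beta\mathbf{1}\{z_j<t\}.
\]
The function $\Pi$ is log-concave by Pr\'ekopa's theorem~\cite{Prekopa}. The two arguments on the right of (\ref{eq:Omega}) lie between the two on the left and have the same sum. So (\ref{eq:Omega}) holds with $\Pi$ in place of each $\Omega$, and all four values of $\Pi$ are positive unless the left side vanishes. Finally, $\psi_+$ is nondecreasing and $\psi_-$ is nonincreasing in each coordinate. Lemma~\ref{lem:efron} gives
\[
E_{u-1-s}\psi_+\leq E_{u'-1-s}\psi_+,\qquad E_{u'-1-t}\psi_-\leq E_{u-1-t}\psi_- .
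\]
Multiplying the three inequalities proves (\ref{eq:Omega}).
\end{proof}

\subsection{Removing a Row}

Let $\beta>0$, $K\geq2$, $N\geq1$ and $m'=\min(K-1,N)$. We show that the step from $K$ to $K-1$ rows can also be absorbed into a random threshold. Pad $\lambda$ with zeros to length $K$, and let $(q_1,\dots,q_K)$ be an independent Dirichlet vector with all parameters equal to $\theta$. Define
\[
S=\sum_iq_i\lambda_i,\qquad p^v(\lambda)=(1+v)^{\theta N}E_q[\e^{-vS}]\,p_{K,N}(\lambda).
\]
For $\beta=1,2$, this is the eigenvalue density when the variance of one row is divided by $1+v$.

The following equation is a finite-size counterpart of the soft-edge equation of Bloemendal and Vir\'ag~\cite{BV}. For the distribution function of $\lambda_1$ it is closely related to Muirhead's system~\cite{Muirhead}.

\begin{lemma}\label{lem:pde}
For any function $\phi$ on $\{0,\dots,m\}$, the function $H(x,v)=\int\phi(\cN(x))\,p^v(\lambda)\dd\lambda$ is smooth for $x>0$, $v>-1$, and
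\begin{equation}\label{eq:pde}
\theta xH_x=v(1+v)H_{vv}+b(x,v)H_v,\qquad b(x,v)=(1+v)(\theta K+xv)+(1-\theta N)v .
\end{equation}
\end{lemma}

\begin{proof}
Write $\langle A\rangle=E[A\,\phi(\cN(x))\e^{-vS}]$, with $\lambda$ distributed as $p_{K,N}$. Put $J=\langle1\rangle$ and $S_2=\sum_iq_i\lambda_i^2$. The substitution $\lambda=x\mu$, together with $0\leq S\leq|\lambda|$, gives smoothness and
\begin{equation}\label{eq:id1}
xJ_x=\langle\theta KN-|\lambda|-vS\rangle .
\end{equation}
Integrating $(\partial_{q_i}-\partial_{q_j})(q_i^\theta q_j^\theta\e^{-vS})$ along a segment on which $q_i+q_j$ is fixed gives
\begin{equation}\label{eq:dir}
\theta E_q[(q_i-q_j)\e^{-vS}]=-v(\lambda_i-\lambda_j)E_q[q_iq_j\e^{-vS}].
\end{equation}
Multiply by $\lambda_i-\lambda_j$ and sum over $i<j$ to get
\begin{equation}\label{eq:id2}
\theta\langle KS-|\lambda|\rangle=-v\langle S_2-S^2\rangle .
\end{equation}

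Next let $h_i=\lambda_i(\lambda_i-x)$. For $i\leq m$, the product $h_i\,\phi(\cN(x))\e^{-vS}p_{K,N}$ is absolutely continuous in $\lambda_i$, because $h_i$ vanishes where the count jumps. It also vanishes at both ends of the range of $\lambda_i$, and its derivative is integrable over the chamber. With $a=\theta(N-K+1)$, we have in both cases $K\leq N$ and $K>N$
\[
\partial_i\log p_{K,N}=\frac{a-1}{\lambda_i}-1+\sum_{j\leq K,\,j\neq i}\frac{2\theta}{\lambda_i-\lambda_j}.
\]
Integrate the derivative of the product, multiply by $q_i$ and sum over $i\leq m$. With $q_0=\sum_{i>m}q_i$, the result is
\[
0=\Big\langle(a+1)S-ax(1-q_0)-\sum_iq_i(1+vq_i)h_i+\theta\sum_{i\leq m}\sum_{j\neq i}\frac{2q_ih_i}{\lambda_i-\lambda_j}\Big\rangle .
\]
In the last term write $2q_i=(q_i-q_j)+(q_i+q_j)$. By (\ref{eq:dir}), the first part contributes $-v\sum_iq_i(1-q_i)h_i$. Since $h_j=0$ for $j>m$, the second part equals
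\[
\theta\sum_{i<j,\ i\leq m}(q_i+q_j)(\lambda_i+\lambda_j-x)=\theta\big[(K-2)S+|\lambda|-(K-1)x+(K-m-1)xq_0\big].
\]
The terms in $q_0$ cancel, because either $q_0=0$ or $\theta(K-m-1)=-a$. We obtain
\begin{equation}\label{eq:id3}
0=\big\langle(\theta N-\theta+1)S-\theta Nx+\theta|\lambda|-(1+v)(S_2-xS)\big\rangle .
\end{equation}
Multiply (\ref{eq:id3}) by $v$, eliminate $\langle S_2\rangle$ by (\ref{eq:id2}), and then eliminate $\langle|\lambda|\rangle$ by (\ref{eq:id1}). Since $J_v=-\langle S\rangle$ and $J_{vv}=\langle S^2\rangle$, this gives
\[
\theta xJ_x=v(1+v)J_{vv}+\big[(1+v)(\theta K+xv)+(1+\theta N)v\big]J_v+\theta N(\theta K+xv)J .
\]
Substituting $J=(1+v)^{-\theta N}H$ yields (\ref{eq:pde}).
\end{proof}

For $\phi\equiv1$, the function $H$ does not depend on $x$, so the coefficient of $x$ in (\ref{eq:pde}) forces $H_v=0$. Thus $p^v$ is a probability density.

\begin{lemma}\label{lem:limit}
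As $v\to\infty$, the law of $(\lambda_1,\dots,\lambda_{m'})$ under $p^v$ converges to $p_{K-1,N}$ in total variation.
\end{lemma}

\begin{proof}
The behavior of the density of $(q_1,\dots,q_{m'})$ at the origin gives
\[
v^{\theta m'}E_q\exp\Big(-v\sum_{i\leq m'}q_iz_i\Big)\longrightarrow\frac{\Gamma(\theta K)}{\Gamma(\theta(K-m'))}\prod_{i\leq m'}z_i^{-\theta},
\]
locally uniformly in $z_i>0$. If $K>N$, then $m'=N$, and (\ref{eq:Z}) gives $Z_{K,N}/Z_{K-1,N}=\Gamma(\theta K)/\Gamma(\theta(K-N))$. Hence $p^v\to p_{K-1,N}$ pointwise.

If $K\leq N$, put $r=v\lambda_K$, so that $vS=r+v\sum_{i<K}q_i(\lambda_i-\lambda_K)$. Now $Z_{K,N}/Z_{K-1,N}=\Gamma(\theta K)\Gamma(a)/\Gamma(\theta)$ with $a=\theta(N-K+1)$. Hence the density of $(\lambda_1,\dots,\lambda_{K-1},r)$ converges pointwise to $p_{K-1,N}\cdot r^{a-1}\e^{-r}/\Gamma(a)$. Scheff\'e's lemma finishes both cases.
\end{proof}

Fix $x>0$, put $x_t=x\e^{-\theta t}$, and consider the diffusion
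\[
\mathrm{d}V_t=b(x_t,V_t)\dd t+\sqrt{2V_t(1+V_t)}\dd B_t,\qquad V_0=0 .
\]
Its drift is locally Lipschitz and positive at $0$, and its diffusion coefficient is locally $\frac12$-H\"older and vanishes at $0$. It therefore has a unique nonnegative solution up to the explosion time $\tau=\lim\tau_n\in(0,\infty]$, where $\tau_n$ is the hitting time of $n$.

\begin{lemma}\label{lem:kernel}
For $1\leq k\leq m'$, with $\tau$ independent of the eigenvalues and $\e^{-\infty}=0$,
\[
P\big(\cW_{K,N}(x)\geq k\big)=P\big(\cW_{K-1,N}(x\e^{-\theta\tau})\geq k\big).
\]
\end{lemma}

\begin{proof}
Take $\phi(j)=\mathbf{1}\{j\geq k\}$. By (\ref{eq:pde}) and It\^o's formula, $H(x_t,V_t)$ stopped at $\tau_n\wedge n$ is a martingale with values in $[0,1]$. Its initial value is the left side of the claim. Let $n\to\infty$.

On $\{\tau<\infty\}$, Lemma~\ref{lem:limit} shows that the stopped value tends to $P(\cW_{K-1,N}(y)\geq k)$ evaluated at $y=x_\tau$. On $\{\tau=\infty\}$ it tends to $1$. Indeed, $x_t\to0$, and $H(y,v)\to1$ as $y\to0$ uniformly in $v\geq0$, because the law of $\lambda_k$ under $p^v$ is continuous in total variation on the compact interval $[0,\infty]$. Bounded convergence completes the proof.
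\end{proof}

Lemmas~\ref{lem:mix}, \ref{lem:whitelr} and~\ref{lem:kernel} give $\cW_{K-1,N}[\nu]\preceq\cW_{K,N}[\nu]$ for $0<\nu<m'$. Since $p_{K,N}=p_{N,K}$, the same holds for a step in $N$. This proves the first inequality of Theorem~\ref{th:dim}.

\subsection{The Airy Limit}\label{sec:airy}

Define the edge thresholds
\[
x_{K,N}(s)=\theta(\sqrt K+\sqrt N)^2(1+s\,\epsilon_{K,N}),\qquad\epsilon_{K,N}=(KN)^{-1/6}(\sqrt K+\sqrt N)^{-2/3}.
\]
Ram\'irez, Rider and Vir\'ag~\cite{RRV} proved that, in the coordinate $s$, any fixed number of top eigenvalues converge jointly in law to the top Airy$_\beta$ points as $\min(K,N)\to\infty$. Their left-tail asymptotics imply that $F_\beta(s)>0$ for all $s$. Each Airy point has a density~\cite[Cor.~5]{BKM}. Consequently $\cW_{K,N}(x_{K,N}(s))\to\cA_\beta(s)$ in law. The next lemma gives convergence of the means.

\begin{lemma}\label{lem:ui}
For $x>0$ and $k\geq1$, we have $P(\cW_{n,n}(x)\geq k)\leq P(\cW_{n,n}(x)\geq1)^k$.
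\end{lemma}

\begin{proof}
By the bidiagonal model~\cite{DE}, the numbers $\pm\sqrt{\lambda_i}$ are the eigenvalues of a $2n\times2n$ symmetric tridiagonal matrix with zero diagonal and independent off-diagonal entries. Put $r_0=0$. Let $r_{j+1}$ be the first $r$ for which the principal block with indices in $(r_j,r]$ has an eigenvalue above $\sqrt x$, and let it be $\infty$ if there is none.

The event $r_j=r$ is independent of the block $(r,2n]$. By interlacing, that block has an eigenvalue above $\sqrt x$ with probability at most $P(\lambda_1>x)$. So the number $L$ of finite $r_j$ with $j\geq1$ satisfies $P(L\geq k)\leq P(\lambda_1>x)^k$. Deleting the rows and columns $r_1,\dots,r_L$ leaves a block diagonal matrix with no eigenvalue above $\sqrt x$. Interlacing then gives $\cW_{n,n}(x)\leq L$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:dim}]
Since $F_\beta(s)>0$, Lemma~\ref{lem:ui} shows that $\cA_\beta(s)$ has a geometrically bounded tail and that $E\cW_{n,n}(x_{n,n}(s))\to\nu_\beta(s)$. By dominated and monotone convergence, $\nu_\beta$ is continuous and decreases from $\infty$ to $0$. Choose $s$ with $\nu_\beta(s)=\nu$. Counts at two thresholds are ordered pointwise, so
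\[
E\big|\cW_{n,n}[\nu]-\cW_{n,n}(x_{n,n}(s))\big|=\big|\nu-E\cW_{n,n}(x_{n,n}(s))\big|\to0 .
\]
Thus $\cW_{n,n}[\nu]\to\cA_\beta[\nu]$ in law. The monotonicity already proved and (\ref{eq:cx}) give $\cW_{K,N}[\nu]\preceq\cA_\beta[\nu]$. Since also $\cW_{m,m}[\nu]\preceq\cW_{K,N}[\nu]$, every $E\min(\cW_{K,N}[\nu],k)$ converges to its Airy value as $m\to\infty$. This is convergence in law.

For the scaled eigenvalues, $T/ET-1$ has standard deviation $(\theta KN)^{-1/2}=O(K^{-1/3}\epsilon_{K,N})$. Hence $\cS_{K,N}(x_{K,N}(s)/ET)\to\cA_\beta(s)$ in law for every $s$. Let $s_{K,N}$ be the value of $s$ at which this count has mean $\nu$. The variables $\cS_{K,N}[\nu]\preceq\cA_\beta[\nu]$ have bounded second moments, so they are uniformly integrable. It follows that every limit point $s$ of $s_{K,N}$ is finite and satisfies $\nu_\beta(s)=\nu$. Therefore $\cS_{K,N}[\nu]\to\cA_\beta[\nu]$ in law.
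\end{proof}

\section{Explicit Bounds and Numerical Values}\label{sec:num}

\subsection{The False Alarm Probability of the SLE}

\begin{proof}[Proof of Corollary~\ref{cor:sle}]
We have $P(X>y)=E\min(\cS_{K,N}[\nu],1)\leq\nu$. The lower bound is the case $k=1$ of (\ref{eq:cx}) applied to $\cS_{K,N}[\nu]\preceq\cA_\beta[\nu]$. It is approached as $K\to\infty$, by Theorem~\ref{th:dim}. The upper bound is an equality for $K=2$, where $\nu$ takes every value in $(0,1)$. Finally, $\Psi_\beta$ is a pointwise limit of the concave functions $G_1$ of Lemma~\ref{lem:mix}, which vanish at $0$. So $\Psi_\beta(\nu)/\nu$ is nonincreasing.
\end{proof}

By Theorems~\ref{th:cov} and~\ref{th:dim}, the bounds (\ref{eq:sle}) with $\beta=2$ also hold for $P(\lambda_1>x)$ under any covariance, with $\nu=E\cC_{\Sg}(x)$.

For $\beta=2$ the mean count at fixed trace is known~\cite{KAT}, and we record it in a convenient form. Let $d=N-K$, and let $L_k^{(d)}$ be the Laguerre polynomials. The mean eigenvalue density of the white ensemble is~\cite{Forrester}
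\[
\e^{-x}x^d\sum_{k=0}^{K-1}\frac{k!}{(k+d)!}\big(L_k^{(d)}(x)\big)^2=:\e^{-x}\sum_{j=d}^{N+K-2}c_jx^j .
\]
Independence of the trace gives $E\sum_i(\lambda_i/|\lambda|)^z=\sum_jc_j\Gamma(j+1+z)\Gamma(KN)/\Gamma(KN+z)$. The $j$th term is $c_jj!$ times the $z$th moment of a beta law with parameters $j+1$ and $KN-j-1$. Hence
\begin{equation}\label{eq:nu}
E\cS_{K,N}(y)=\sum_{j=d}^{N+K-2}c_j\,j!\sum_{r=0}^{j}\binom{KN-1}{r}\Big(\frac yK\Big)^r\Big(1-\frac yK\Big)^{KN-1-r}.
\end{equation}
In the expansion $P(\lambda_1>x)=\sum_i(-1)^{i-1}E\binom{\cW_{K,N}(x)}{i}$, the $i$th term is $\e^{-ix}$ times a polynomial. So the $c_j$ are the coefficients $c_{1,j}$ of~\cite{Wei}, and Corollary~\ref{cor:sle} bounds the joint contribution of all the other coefficients.

To evaluate the constants we use the edge densities in~\cite{Forrester}, which give
\[
\nu_2(s)=\tfrac13\big(2s^2\Ai(s)^2-2s\Ai'(s)^2-\Ai(s)\Ai'(s)\big),\qquad
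\nu_1(s)=\nu_2(s)+\tfrac12\int_s^\infty\!\Ai-\tfrac14\Big(\int_s^\infty\!\Ai\Big)^2 .
\]
Table~\ref{tab} combines these with standard numerical values of $F_\beta$ (see~\cite{Bornemann} for their computation). For example, take complex data and choose $y$ so that (\ref{eq:nu}) equals $0.01$. The false alarm probability then lies between $0.0099992$ and $0.01$ for all $2\leq K\leq N$. For comparison, the Poisson bound $1-\e^{-\nu}$ for the unscaled complex white matrix gives the ratios $0.985$ and $0.752$ in the first two rows.

\begin{table}[!h]
\centering
\caption{Guarantees valid whenever $\nu\leq\nu_\beta(s)$, for all dimensions allowed in Corollary~\ref{cor:sle}.}\label{tab}
\begin{tabular}{ccccc}
\hline
$\beta$ & $s$ & $\nu_\beta(s)$ & $1-F_\beta(s)$ & $P(X>y)/\nu$ is at least\\
\hline
$2$ & $0$ & $0.03062938$ & $0.03062717$ & $0.99992$\\
$2$ & $-2$ & $0.60070$ & $0.58678$ & $0.976$\\
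$1$ & $0$ & $0.16952$ & $0.16809$ & $0.991$\\
\hline
\end{tabular}
\end{table}

\subsection{Fluctuations under Arbitrary Covariance}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
We use the following asymptotics as $s\to\infty$, for fixed real $t$~\cite{BB,CC}:
\[
\nu_2(-s)=\frac{2s^{3/2}}{3\pi}+o(1),\qquad
\operatorname{Var}\cA_2(-s)=\frac{3\log s}{4\pi^2}+O(1),\qquad
\log E\,\e^{t\cA_2(-s)}=\frac{2ts^{3/2}}{3\pi}+\frac{3t^2\log s}{8\pi^2}+O(1).
\]
Theorems~\ref{th:cov}--\ref{th:dim} give $\cN[\nu]\preceq\cA_2[\nu]$. The convex function $(n-\nu)^2$ then yields (\ref{eq:var}). The functions $\e^{\pm2\pi(n-\nu)}$ yield
\[
E\,\e^{\pm2\pi(\cN[\nu]-\nu)}\leq C_0\,\nu\qquad(1\leq\nu<m),
\]
with $C_0$ absolute. Both $\cN(x)$ and its mean decrease from $m$ to $0$. So the supremum in (\ref{eq:sup}) is at most $1+\max_{1\leq j<m}|\cN[j]-j|$, where an empty maximum is $0$. By Markov's inequality and a union bound, the probability in (\ref{eq:sup}) is at most
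\[
2\sum_{j<m}C_0\,j\,m^{-2}\e^{-2\pi(r-1)}\leq C_0\e^{2\pi}\e^{-2\pi r}.\qedhere
\]
\end{proof}

The convergence in Theorem~\ref{th:dim} shows that the factor $1/(2\pi^2)$ in (\ref{eq:var}) cannot be lowered. The factor $1/\pi$ in (\ref{eq:sup}) is the one shown in~\cite{CFLW} to be exact for the GUE, which is the limit of the white ensemble as $N\to\infty$.

\section{Conclusions}\label{sec:conc}

At equal means, the Airy count dominates in the convex order the eigenvalue count of every central complex Wishart matrix with covariance $\Sg$, and that of every trace-scaled white one. This yields SLE thresholds with a guaranteed false alarm probability at all matrix sizes, and fluctuation bounds that need no regularity of $\Sg$. The monotonicity in the dimensions holds for every $\beta>0$.

The other two theorems have restrictions. Theorem~\ref{th:cov} is proved only for complex data, because Lemma~\ref{lem:hciz} uses the uniform law of the interlacing array; its real analogue remains open. Theorem~\ref{th:trace} concerns white data only, and its proof needs $\beta(N-K+1)\geq2$, which leaves out square real matrices.

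\begin{thebibliography}{99}

\bibitem{JG} D. E. Johnson and F. A. Graybill, ``An analysis of a two-way model with interaction and no replication,'' \emph{J. Amer. Statist. Assoc.}, vol.~67, 1972.

\bibitem{Bianchi} P. Bianchi, M. Debbah, M. Maida and J. Najim, ``Performance of statistical tests for single-source detection using random matrix theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Wei} L. Wei, O. Tirkkonen, P. Dharmawansa and M. McKay, ``On the exact distribution of the scaled largest eigenvalue,'' arXiv:1202.0754, 2012.

\bibitem{Hoeffding} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.

\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, ``Beta ensembles, stochastic Airy spectrum, and a diffusion,'' \emph{J. Amer. Math. Soc.}, vol.~24, 2011.

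\bibitem{Davis} A. W. Davis, ``On the ratios of the individual latent roots to the trace of a Wishart matrix,'' \emph{J. Multivariate Anal.}, vol.~2, 1972.

\bibitem{FK} P. J. Forrester and S. Kumar, ``Recursion scheme for the largest $\beta$-Wishart--Laguerre eigenvalue and Landauer conductance in quantum transport,'' \emph{J. Phys. A}, vol.~52, 2019.

\bibitem{Nadler} B. Nadler, ``On the distribution of the ratio of the largest eigenvalue to the trace of a Wishart matrix,'' \emph{J. Multivariate Anal.}, vol.~102, 2011.

\bibitem{KT} S. Kuriki and A. Takemura, ``Tail probabilities of the maxima of multilinear forms and their applications,'' \emph{Ann. Statist.}, vol.~29, 2001.

\bibitem{Kuriki} S. Kuriki, ``Expected Euler characteristic method for the largest eigenvalue: (skew-)orthogonal polynomial approach,'' arXiv:2308.08228.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, ``Determinantal processes and independence,'' \emph{Probab. Surveys}, vol.~3, 2006.

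\bibitem{Indep} ``Independent random variables, individual eigenvalues and spacings in beta ensembles,'' arXiv:2612.45702.

\bibitem{Bas} J. Baslingker, ``Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles,'' arXiv:2610.11239.

\bibitem{KY} A. Knowles and J. Yin, ``Anisotropic local laws for random matrices,'' \emph{Probab. Theory Related Fields}, vol.~169, 2017.

\bibitem{CFLW} T. Claeys, B. Fahs, G. Lambert and C. Webb, ``How much can the eigenvalues of a random Hermitian matrix fluctuate?'' \emph{Duke Math. J.}, vol.~170, 2021.

\bibitem{KR} S. Karlin and Y. Rinott, ``Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions,'' \emph{J. Multivariate Anal.}, vol.~10, 1980.

\bibitem{BKM} J. Baslingker, M. Krishnapur and M. Madiman, ``Log-concavity in one-dimensional Coulomb gases and related ensembles,'' arXiv:2412.15116.

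\bibitem{Bary} Yu. Baryshnikov, ``GUEs and queues,'' \emph{Probab. Theory Related Fields}, vol.~119, 2001.

\bibitem{Efron} B. Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{FS} T. Funaki and H. Spohn, ``Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model,'' \emph{Comm. Math. Phys.}, vol.~185, 1997.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{BV} A. Bloemendal and B. Vir\'ag, ``Limits of spiked random matrices I,'' \emph{Probab. Theory Related Fields}, vol.~156, 2013.

\bibitem{Muirhead} R. J. Muirhead, ``Systems of partial differential equations for hypergeometric functions of matrix argument,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{DE} I. Dumitriu and A. Edelman, ``Matrix models for beta ensembles,'' \emph{J. Math. Phys.}, vol.~43, 2002.

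\bibitem{KAT} H. Kubotani, S. Adachi and M. Toda, ``Exact formula of the distribution of Schmidt eigenvalues for dynamical formation of entanglement in quantum chaos,'' \emph{Phys. Rev. Lett.}, vol.~100, 2008.

\bibitem{Bornemann} F. Bornemann, ``On the numerical evaluation of distributions in random matrix theory: a review,'' \emph{Markov Process. Related Fields}, vol.~16, 2010.

\bibitem{BB} T. Bothner and R. Buckingham, ``Large deformations of the Tracy--Widom distribution I: non-oscillatory asymptotics,'' \emph{Comm. Math. Phys.}, vol.~359, 2018.

\bibitem{CC} C. Charlier and T. Claeys, ``Large gap asymptotics for Airy kernel determinants with discontinuities,'' \emph{Comm. Math. Phys.}, vol.~375, 2020.

\end{thebibliography}

\end{document}
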